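\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumptionA}{Assumption A}
\newtheorem*{assumptionB}{Assumption B}
\newtheorem*{assumptionC}{Assumption C}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\lbrs}[1]{\llbracket #1 \rrbracket}

\title[An Elementary Convergence Proof for the Deep Galerkin Method]
{An Elementary Proof of Convergence of the Deep Galerkin Method for Finite State Mean Field Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

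\begin{document}

\begin{abstract}
A theorem of Hofgard, Sun, and Cohen states that neural networks whose uniform deep Galerkin method (DGM) loss tends to zero converge uniformly to the solution of the Hamilton--Jacobi--Bellman (HJB) equation of a finite state mean field control problem (MFCP). Their argument uses stability, comparison, and uniqueness theorems for viscosity solutions. We give a proof of a few lines that uses only the signs of first derivatives at a maximum point, and that treats the boundary and the interior of the simplex at once. It also shows that, on a horizon $T$, the uniform error is at most $\max\{1,T\}$ times the loss. This constant is optimal and does not depend on the number of states.
\end{abstract}

\maketitle

\noindent{\bf AMS Classification:} 49L12, 35B50, 35Q89, 35A35, 68T07, 60J27

\section{Introduction}
We study approximate solutions of the Hamilton--Jacobi--Bellman (HJB) equation of a mean field control problem (MFCP) with $d \geq 2$ states and horizon $T>0$:
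\begin{align}
\label{eq:hjb}
\begin{split}
    &-\partial_t V(t,m) + \sum_{i \in \lbrs{d}} m_i H^i(t,m,D^iV(t,m)) = 0,\\
    &V(T,m) = G(m).
\end{split}
\end{align}
Here $\lbrs{d} := \{1,\ldots,d\}$, the time $t$ runs over $[0,T]$, and $m$ runs over the simplex $S_d$ of probability vectors in $\R^d$. With $e_1,\ldots,e_d$ the standard basis, the vector
\[
    D^iV(t,m) := \big(\nabla_m V(t,m)\cdot(e_j-e_i)\big)_{j\in\lbrs{d}}
\]
records how $V$ changes when mass is moved out of state $i$. No condition is imposed on the boundary of the simplex.

The deep Galerkin method (DGM) of Sirignano and Spiliopoulos \cite{dgm} trains a neural network to make the residuals of both lines of Equation~\eqref{eq:hjb} small. Hofgard, Sun, and Cohen \cite{hsc} measure these residuals in the uniform norm, and their main theorem says that the networks converge uniformly to $V$ if the residuals tend to zero. Our purpose is to prove that theorem by elementary calculus. We recall the model in Section~\ref{subsec:mfcp}, review related error estimates in Section~\ref{subsec:residual}, and describe the argument in Section~\ref{subsec:main}.

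\subsection{Mean Field Control Problems}
\label{subsec:mfcp}
\subsubsection{Literature review}
An MFCP describes a planner who steers the distribution of a large population; see \cite{carmona-delarue} for the general theory. The finite state problem was analyzed by Cecchin \cite{cecchin}. He identified the value function as the unique viscosity solution of Equation~\eqref{eq:hjb}, proved that it is a classical solution under convexity assumptions, and obtained a rate of convergence for the $N$-agent problems. Comparison principles for viscosity solutions on the simplex appear in \cite[Theorem 17]{cecchin} and in the work of Cecchin and Delarue \cite[Theorem 6.2]{cecchin-delarue}. In both, the invariance of the domain under the dynamics takes the place of a boundary condition.

\subsubsection{MFCP model}
Fix $M>0$. Let $A$ be the compact set of arrays $a=(a_{i,j})_{i\neq j}$ of transition rates $a_{i,j}\in[0,M]$, and write $a_i=(a_{i,j})_{j\neq i}$ for the rates out of state $i$. Given running costs $f$ and terminal costs $g^i$, set
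\begin{gather*}
    F(t,a,m) := \sum_{i\in\lbrs{d}} m_i f(t,i,a_i,m), \qquad
    G(m) := \sum_{i\in\lbrs{d}} m_i g^i(m),\\
    b(a,m) := \sum_{i\in\lbrs{d}}\sum_{j\neq i} m_i a_{i,j}(e_j-e_i).
\end{gather*}
A control is a measurable map $\alpha:[t,T]\to A$. The law $\mu_s\in S_d$ of the Markov chain with rates $\alpha$ and initial law $\mu_t=m$ is the solution of the linear equation $\dot\mu_s=b(\alpha(s),\mu_s)$. The cost and the {\it value function} are
\begin{align}
\label{eq:value}
    J(t,m,\alpha) := \int_t^T F(s,\alpha(s),\mu_s)\,ds+G(\mu_T), \qquad V^*(t,m):=\inf_\alpha J(t,m,\alpha).
\end{align}
The {\it Hamiltonians} in Equation~\eqref{eq:hjb} are
\begin{align}
\label{eq:hamiltonian}
    H^i(t,m,z) := \sup_{a_i\in[0,M]^{d-1}}\Big(-\sum_{j\neq i}a_{i,j}z_j-f(t,i,a_i,m)\Big), \qquad z\in\R^d.
\end{align}
Since rates are nonnegative, each $H^i$ is nonincreasing in $z$:
\begin{align}
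\label{eq:monotone}
    z\leq z' \text{ coordinatewise} \quad\Longrightarrow\quad H^i(t,m,z)\geq H^i(t,m,z').
\end{align}

\subsection{Error Estimates from PDE Residuals}
\label{subsec:residual}
The convergence analysis in \cite{dgm} concerns quasilinear parabolic equations and an $L^2$-loss. Cohen, Lauri\`ere, and Zell \cite{clz} treat the master equation of finite state mean field games. For Equation~\eqref{eq:hjb}, the proof in \cite{hsc} passes to half-relaxed limits of the networks and applies the theory of viscosity solutions \cite{cil}. It does not give a rate.

For other HJB equations, two ways of bounding the error by the residual are in use. The first shifts the approximation by an affine function of time and invokes a comparison principle, as Adams, Cullen, and Alpcan \cite{adams} do for differential games. The second goes through the control problem. Nakano \cite[Theorem 2.4]{nakano} uses uniqueness of viscosity solutions to identify the approximation with the value function of a perturbed problem. Jones and Peet \cite[Proposition 1]{jones-peet} use a verification argument to bound the suboptimality of the induced feedback, assuming that the closed-loop equation is well posed. Liu \cite{liu} obtains verification bounds for stationary problems.

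\subsection{Main Results}
\label{subsec:main}
Let $V$ be a classical solution of Equation~\eqref{eq:hjb} and let $L$ be the uniform DGM loss. Theorem~\ref{th:main} shows that every continuously differentiable $\varphi$ satisfies
\[
    \|\varphi-V\|_\infty\leq\max\{1,T\}\,L(\varphi).
\]
This contains the convergence theorem \cite[Theorem 3.9]{hsc}, which we restate as Corollary~\ref{cor:chart}. The proof has three steps.
\begin{itemize}
    \item We maximize $\pm(\varphi-V)-c(T-t)$ over $[0,T]\times S_d$, where $c$ exceeds the PDE residual.
    \item Mass can be moved out of any occupied state $i$ without leaving the simplex. At the maximum, this orders $D^i\varphi$ and $D^iV$, and \eqref{eq:monotone} orders the Hamiltonians. An empty state has weight $m_i=0$ and does not enter the equation.
    \item The sign of the time derivative then forces the maximum to lie at $t=T$, where the loss controls the error.
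\end{itemize}
Examining the maximum of a difference is the textbook way to compare smooth solutions; see the opening of \cite[Section 3]{cil}. Bounds of the same shape occur in \cite{adams,nakano}. The fact that the weight $m_i$ suppresses moves out of the simplex is noted for the $N$-agent chain in \cite[Section 2.3.1]{cecchin}. Our contribution is the observation that this fact and \eqref{eq:monotone} make the textbook argument valid on the closed simplex, so that no comparison or uniqueness theorem is needed.

\subsection{Notation}
We write $\Omega_T:=[0,T]\times S_d$, and $\|\cdot\|_\infty$ is the supremum norm over the domain of a function. The space $\sC^1(\Omega_T)$ consists of the restrictions to $\Omega_T$ of functions in $\sC^1(\R^{d+1})$. The derivatives $\partial_t$ and $D^i$ do not depend on the extension. Since $\Omega_T$ is compact and convex, Whitney's extension theorem shows that this agrees with the convention of \cite{cecchin}, where derivatives are required to extend continuously to the boundary. The class $\sC^{1,1}$ consists of the $\sC^1$ functions with Lipschitz first derivatives. A {\it classical solution} is a function $V\in\sC^1(\Omega_T)$ that satisfies Equation~\eqref{eq:hjb} at every point. When $F$ is continuous, the left side of the PDE is continuous on $\Omega_T$, so it is equivalent to require the PDE only in the relative interior.

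\subsection{Organization}
Section~\ref{sec:assumptions} records the setting of \cite{hsc}. Section~\ref{sec:dgm} proves the existence and convergence results for the DGM; the convergence proof, in Section~\ref{subsec:convergence}, can be read right after Section~\ref{subsec:loss}. Section~\ref{sec:complements} contains complements that the main proof does not use.

\section{Assumptions and Known Results for the MFCP}
\label{sec:assumptions}
\subsection{Assumptions for the MFCP}
Our only standing requirement is that $H^i(t,m,z)$ be finite when $m_i>0$, which holds if $F$ is continuous. Terms with $m_i=0$ are read as zero. The results of \cite{hsc} are stated under the following stronger conditions, which come from \cite{cecchin}.

\begin{assumptionA}
$F$ is continuous, and it is Lipschitz in $(t,m)$ uniformly in $a$.
\end{assumptionA}
\begin{assumptionB}
Each $f(t,i,\cdot,m)$ is continuously differentiable and strongly convex, with a modulus independent of $(t,i,m)$. Its gradient is Lipschitz in $m$.
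\end{assumptionB}
\begin{assumptionC}
$F(\cdot,a,\cdot)$ is of class $\sC^{1,1}$ uniformly in $a$, and $G$ is convex and of class $\sC^{1,1}$. The map $(w,m)\mapsto\sum_i m_i f(t,i,(w_{i,j}/m_i)_{j\neq i},m)$ is convex for $w\geq0$ and $m$ in the relative interior of $S_d$.
\end{assumptionC}

\subsection{Known Regularity of the Value Function}
\begin{proposition}[{\cite[Theorem 9(3)]{cecchin}}]
\label{prop:regularity}
Under Assumptions (A)--(C), the value function $V^*$ belongs to $\sC^{1,1}(\Omega_T)$ and is a classical solution of Equation~\eqref{eq:hjb}.
\end{proposition}

\begin{remark}
Proposition~\ref{prop:regularity} supplies the classical solution that is named in the statement of \cite[Theorem 3.9]{hsc}. It has no other role here. Proposition~\ref{prop:nonsmooth} shows that the error bound for $V^*$ holds without it.
\end{remark}

\section{The DGM Loss and the Main Convergence Results}
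\label{sec:dgm}
We first define the loss and check that networks can make it small. We then prove that a small loss forces a small error, and compare the proof with the earlier ones.

\subsection{DGM Loss}
\label{subsec:loss}
For $\varphi\in\sC^1(\Omega_T)$, define
\begin{align}
\label{eq:operator}
    \sL[\varphi](t,m):=-\partial_t\varphi(t,m)+\sum_{i\in\lbrs{d}}m_iH^i(t,m,D^i\varphi(t,m)).
\end{align}
The {\it uniform DGM loss} of \cite{hsc} is the sum of the PDE residual and the terminal error:
\begin{align}
\label{eq:loss}
    L(\varphi):=R(\varphi)+E(\varphi), \qquad R(\varphi):=\|\sL[\varphi]\|_\infty, \qquad E(\varphi):=\|\varphi(T,\cdot)-G\|_\infty.
\end{align}
Like \cite[Theorem 3.9]{hsc}, our results concern this exact loss. They make no claim about the optimizer or the sampling used in training.

\subsection{Neural Network Approximators}
\label{subsec:networks}
Fix a bounded, nonconstant activation function $\sigma\in\sC^1(\R)$. Let $\mathfrak{C}(\sigma)\subset\sC^1(\R^{d+1})$ be any class of networks that contains all finite sums $x\mapsto\sum_k\beta_k\sigma(w_k\cdot x+c_k)$, that is, all networks with one hidden layer and a linear output.

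\begin{proposition}[{Hornik \cite[Theorem 3]{hornik}}]
\label{prop:hornik}
For every $\psi\in\sC^1(\R^{d+1})$, compact $K\subset\R^{d+1}$, and $\gamma>0$, there is $\varphi\in\mathfrak{C}(\sigma)$ such that $\varphi-\psi$ and all its first partial derivatives are bounded in absolute value by $\gamma$ on $K$.
\end{proposition}

The next statement is the existence result \cite[Theorem 3.4]{hsc}. We include it for completeness, with essentially the same proof.

\begin{theorem}
\label{th:existence}
If Equation~\eqref{eq:hjb} has a classical solution $V$, then $\inf_{\varphi\in\mathfrak{C}(\sigma)}L(\varphi)=0$.
\end{theorem}
\begin{proof}
By \eqref{eq:hamiltonian}, $|H^i(t,m,z)-H^i(t,m,z')|\leq M\sum_{j\neq i}|z_j-z_j'|$. Hence, if $\varphi$ and $\psi$ are as in Proposition~\ref{prop:hornik} with $K=\Omega_T$,
\begin{align}
\label{eq:lipschitz}
    \|\sL[\varphi]-\sL[\psi]\|_\infty\leq\big(1+2M(d-1)\big)\gamma.
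\end{align}
Taking $\psi$ to be an extension of $V$ gives $L(\varphi)\leq(2+2M(d-1))\gamma$, and $\gamma>0$ is arbitrary.
\end{proof}

\subsection{Convergence of the Approximators to the Value Function}
\label{subsec:convergence}
We come to the main result.

\begin{theorem}
\label{th:main}
Let $V$ be a classical solution of Equation~\eqref{eq:hjb}. Every $\varphi\in\sC^1(\Omega_T)$ with finite loss satisfies
\begin{align}
\label{eq:main}
    |\varphi(t,m)-V(t,m)|\leq E(\varphi)+(T-t)R(\varphi), \qquad (t,m)\in\Omega_T.
\end{align}
In particular, $\|\varphi-V\|_\infty\leq\max\{1,T\}L(\varphi)$. Thus $V$ is the only classical solution, and $L(\varphi^n)\to0$ implies that $\varphi^n\to V$ uniformly on $\Omega_T$.
\end{theorem}
\begin{proof}
Let $(u,v)$ be either $(\varphi,V)$ or $(V,\varphi)$, and fix $c>R(\varphi)$. The function
\[
    w(t,m):=u(t,m)-v(t,m)-c(T-t)
\]
attains its maximum over the compact set $\Omega_T$ at some point $(t,m)$. All derivatives below are evaluated there.

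If $m_i>0$, then $m+h(e_j-e_i)\in S_d$ for every $j$ and every $h\in[0,m_i]$. Maximality gives $D^iw\leq0$, that is, $D^iu\leq D^iv$ coordinatewise. By \eqref{eq:monotone},
\begin{align}
\label{eq:key}
    m_iH^i(t,m,D^iu)\geq m_iH^i(t,m,D^iv).
\end{align}
If $m_i=0$, then \eqref{eq:key} holds because both sides vanish.

Suppose that $t<T$. Maximality also gives $0\geq\partial_tw=\partial_tu-\partial_tv+c$. Summing \eqref{eq:key} over $i$, we obtain
\[
    R(\varphi)\geq\sL[u](t,m)-\sL[v](t,m)\geq-\partial_tu+\partial_tv\geq c,
\]
where the first inequality uses $\sL[V]=0$. This contradicts the choice of $c$. Hence $t=T$, and $\max w=u(T,m)-v(T,m)\leq E(\varphi)$. Letting $c\downarrow R(\varphi)$ for both choices of $(u,v)$ proves \eqref{eq:main}.
\end{proof}

The theorem in \cite{hsc} is phrased in the coordinates $\eta=(m_1,\ldots,m_{d-1})$, which range over $\widehat S_d:=\{\eta\in[0,\infty)^{d-1}:\sum_j\eta_j\leq1\}$. Write $m(\eta):=(\eta,1-\sum_j\eta_j)$, $\widehat V(t,\eta):=V(t,m(\eta))$, and $\widehat G(\eta):=G(m(\eta))$. The operator used there is
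\[
    \widehat\sL[\widehat\varphi](t,\eta):=-\partial_t\widehat\varphi(t,\eta)+\sum_{i\in\lbrs{d}}m_i(\eta)H^i\big(t,m(\eta),(p_j-p_i)_{j\in\lbrs{d}}\big), \qquad p:=(\nabla_\eta\widehat\varphi(t,\eta),0).
\]

\begin{corollary}[{\cite[Theorem 3.9]{hsc}}]
\label{cor:chart}
Let Assumptions (A)--(C) hold, and let $V=V^*$ be the classical solution. If the networks $\widehat\varphi^n\in\sC^1([0,T]\times\widehat S_d)$ satisfy
\[
    \ell_n:=\|\widehat\sL[\widehat\varphi^n]\|_\infty+\|\widehat\varphi^n(T,\cdot)-\widehat G\|_\infty\to0,
\]
then $\widehat\varphi^n\to\widehat V$ uniformly on $[0,T]\times\widehat S_d$.
\end{corollary}
\begin{proof}
Set $\varphi^n(t,m):=\widehat\varphi^n(t,m_1,\ldots,m_{d-1})$. Then $\nabla_m\varphi^n=(\nabla_\eta\widehat\varphi^n,0)$, so $L(\varphi^n)=\ell_n$. Theorem~\ref{th:main} gives $\|\widehat\varphi^n-\widehat V\|_\infty=\|\varphi^n-V\|_\infty\leq\max\{1,T\}\ell_n$.
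\end{proof}

\subsection{Comparison to Earlier Proofs}
\label{subsec:comparison}
The proof in \cite{hsc} regards each network as a viscosity solution of a perturbed equation on an open domain and forms the upper and lower half-relaxed limits of the sequence. It then invokes stability under such limits, a comparison principle, Cecchin's uniqueness theorem, and a criterion for uniform convergence. The proof of Theorem~\ref{th:main} uses none of these.

That route could be shortened by combining the shift used in \cite{adams} with the comparison principle \cite[Theorem 17]{cecchin}, or by adapting the argument of \cite{nakano}. Either way, the work would be done by a comparison or uniqueness theorem for nonsmooth functions on a domain without boundary data. Here both functions are differentiable, so there is no need to double the variables, and \eqref{eq:key} holds on every face of the simplex, so there is no need to keep the maximum away from the boundary. In contrast to the verification arguments of \cite{jones-peet,liu}, the proof also involves no controlled trajectory and no choice of feedback.

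\begin{remark}
Both \cite[Section 2.4]{cecchin} and \cite[Section 3.3]{hsc} comment that it is unclear whether a classical solution is a viscosity solution on the closed simplex. The same sign argument shows that it is. If $\psi$ is a $\sC^1$ test function and $V-\psi$ has a local maximum relative to $[0,T)\times S_d$, then at that point $\partial_tV\leq\partial_t\psi$, and \eqref{eq:key} holds with $(u,v)=(V,\psi)$. Hence $\sL[\psi]\leq\sL[V]=0$ there. Local minima are symmetric.
\end{remark}

\section{Complements and Examples}
\label{sec:complements}
\subsection{Value Functions without Regularity}
Corollary~\ref{cor:chart} is the full statement of \cite[Theorem 3.9]{hsc}. A viscosity argument might still seem more general, since it does not differentiate the limit. The next result shows that nothing is lost in that direction either. Its proof combines the standard verification identity \cite{fleming-soner} with the piecewise constant feedback of Krasovskii and Subbotin \cite{ks}.

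\begin{proposition}
\label{prop:nonsmooth}
Assume only that $F$ and $G$ are continuous. Then \eqref{eq:main} holds for every $\varphi\in\sC^1(\Omega_T)$, with the value function $V^*$ in place of $V$.
\end{proposition}
\begin{proof}
On $[0,T]\times A\times S_d$, define $\Lambda(s,a,q):=\partial_t\varphi(s,q)+\nabla_m\varphi(s,q)\cdot b(a,q)+F(s,a,q)$. Minimizing over each row $a_i$ separately gives $\min_a\Lambda(s,a,q)=-\sL[\varphi](s,q)$. By the chain rule, every control $\alpha$ satisfies
\begin{align}
\label{eq:verification}
    J(t,m,\alpha)-\varphi(t,m)=\int_t^T\Lambda(s,\alpha(s),\mu_s)\,ds+G(\mu_T)-\varphi(T,\mu_T).
\end{align}
Since $\Lambda\geq-R(\varphi)$, it follows that $V^*(t,m)-\varphi(t,m)\geq-E(\varphi)-(T-t)R(\varphi)$.

Now fix $\gamma>0$. As $\Lambda$ is uniformly continuous and $b$ is bounded, there is $h>0$ such that $|\Lambda(s,a,\mu_s)-\Lambda(r,a,\mu_r)|\leq\gamma$ for every $a\in A$ and every trajectory $\mu$ whenever $|s-r|\leq h$. At the successive times $r=t,t+h,\ldots$ before $T$, choose a minimizer of $\Lambda(r,\cdot,\mu_r)$ and use it until time $\min\{r+h,T\}$. For this control, the integrand in \eqref{eq:verification} is at most $R(\varphi)+\gamma$. Thus $V^*(t,m)-\varphi(t,m)\leq E(\varphi)+(T-t)(R(\varphi)+\gamma)$, and we let $\gamma\downarrow0$.
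\end{proof}

\subsection{Sharpness and the $L^2$-loss}
The first example concerns the constants in Theorem~\ref{th:main}, and the second concerns the norm.

\begin{example}
Let $V$ be a classical solution and let $\delta,\varepsilon\geq0$. The function $\varphi:=V+\delta+\varepsilon(T-t)$ has $E(\varphi)=\delta$ and $R(\varphi)=\varepsilon$, and it gives equality in \eqref{eq:main} at every point. Taking $\delta=0$ or $\varepsilon=0$ shows that the constant $\max\{1,T\}$ cannot be lowered.
\end{example}

Wang, Li, He, and Wang \cite{wang} showed that the $L^2$-loss is unsuitable for a class of second-order HJB equations, and \cite[Section 3.4]{hsc} raises the corresponding question for the MFCP. For uniform convergence, a polynomial example answers it.

\begin{example}
Take $f(t,i,a_i,m)=\frac12\sum_{j\neq i}a_{i,j}^2$ and $G=0$. Assumptions (A)--(C) hold \cite[Example 2]{cecchin}, the solution is $V=0$, and $0\leq H^i(t,m,z)\leq M\sum_{j\neq i}\max\{-z_j,0\}$. Let
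\[
    \psi^n(t,m):=-(T-t)(1-m_1)^n.
\]
Then $E(\psi^n)=0$ and $\|\psi^n-V\|_\infty=T$. For $i\neq1$ we have $D^i\psi^n\geq0$, so only the Hamiltonian $H^1$ contributes, and
\[
    |\sL[\psi^n](t,m)|\leq(1-m_1)^n+(d-1)MT\,n\,m_1(1-m_1)^{n-1}.
\]
The right side is at most $1+(d-1)MT$ and tends to zero when $m_1>0$. By dominated convergence, $\sL[\psi^n]\to0$ in $L^p(\nu)$ for every $1\leq p<\infty$ and every probability measure $\nu$ on $\Omega_T$ that does not charge $\{m_1=0\}$. By Proposition~\ref{prop:hornik} and \eqref{eq:lipschitz} with $\gamma=1/n$, there are also networks whose $L^p(\nu)$ residual and uniform terminal error tend to zero while their uniform distance to $V$ tends to $T$.
\end{example}

\section{Conclusion}
The convergence theorem for the uniform DGM follows from two features of Equation~\eqref{eq:hjb}: each Hamiltonian is nonincreasing in its gradient argument, and its weight vanishes when the corresponding state is empty. These features let the classical maximum principle run on the closed simplex and give an optimal linear error bound. The proof of Theorem~\ref{th:main} uses no other property of the Hamiltonians, so it also applies to classical solutions of problems with unbounded rates or forbidden transitions, provided the Hamiltonians are finite.

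\end{document}
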